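# Which functions have a globally minimal d.c. decomposition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition $f=g-h$ into convex functions is globally minimal if every other one arises from it by adding a convex function to both parts. It then yields the best d.c. overestimator on all simplices of a branch-and-bound procedure at once. This paper determines when such a decomposition exists. A $C^2$ function on an open convex set has one if and only if its Hessian is nowhere indefinite. On all of $\mathbb R^n$ this leaves only convex functions, concave functions and, up to an affine term, functions of one linear form. We give a variational criterion for arbitrary d.c. functions and an explicit one for semialgebraic d.c. functions. The latter extends Bauer's description of reduced pairs of polytopes to semialgebraic compact convex sets. The $C^2$ hypothesis cannot be weakened to $C^{1,1}$: every quadratic form can be changed, on a set of arbitrarily small measure, into a function with Lipschitz gradient that has a globally minimal decomposition.

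**Key words:** D.C. decomposition, Branch-and-bound, Reduced pairs of convex sets, Convex integration

## 1. Introduction

This paper deals with the first decision in any d.c. method, the choice of a decomposition of the objective. For standard quadratic problems, Bomze (2002) showed that the spectral decomposition is minimal among those which commute with the objective matrix. He then raised the question of a globally minimal decomposition and refuted it by a $2\times2$ example. Here we characterize the objectives for which the answer is positive, admitting all convex functions as components.

Let $\Omega\subseteq\mathbb R^n$ be open and convex. A *decomposition* of $f:\Omega\to\mathbb R$ is a pair $(g,h)$ of finite convex functions on $\Omega$ with $f=g-h$, and $f$ is *d.c.* if it has one. Write $p\preceq q$ if $q-p$ is convex. We call $(g,h)$ *globally minimal* if

$$g\preceq g'\quad\text{for every decomposition }(g',h')\text{ of }f. \tag{1}$$

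Then also $h\preceq h'$, and $(g,h)$ is unique up to a common affine term. For $n=1$ such a decomposition always exists: integrate the positive and negative parts of the measure $f''$ twice.

To see the use of (1), let $X\subset\Omega$ be a simplex and let $g_X$ be the affine function which interpolates $g$ at its vertices. Branch-and-bound methods overestimate $f$ on $X$ by the concave function $g_X-h$. Condition (1) holds exactly when one decomposition gives the best such overestimator on every simplex.

Section 2 reviews earlier work, and Section 3 collects equivalent forms of (1). Section 4 settles the $C^2$ case (Theorems 7 and 8). Its main step shows that the positive part of a continuous, nowhere indefinite Hessian is again a Hessian. Section 5 treats arbitrary d.c. functions, semialgebraic ones, and pairs of convex sets (Theorems 9–11). Section 6 shows that indefiniteness is no longer an obstruction if the gradient is merely Lipschitz (Theorem 13).

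## 2. Earlier approaches to minimality

### 2.1. QUADRATIC AND POLYNOMIAL FUNCTIONS

Hartman (1959) already noted, for a pointwise notion of minimality, that the univariate result fails in the plane. Within the class of quadratic decompositions, Bomze's example is an instance of the theorem of Kadison (1951) that two symmetric matrices have a least upper bound only if they are comparable.

Later work turned to a weaker requirement. A decomposition is *undominated* if no convex function other than an affine one can be subtracted from both parts without destroying convexity. Such decompositions are studied by Bomze and Locatelli (2004) for quadratic functions and by Ahmadi and Hall (2018) for polynomials. Anstreicher and Burer (2005) optimize the quadratic decomposition for one simplex, and Pirani (2026) relates dominance to the quality of cutting-plane models.

### 2.2. SUBLINEAR AND PIECEWISE LINEAR FUNCTIONS

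For differences of sublinear functions, minimality is the subject of the theory of pairs of convex sets. Minimal pairs are unique up to translation in the plane, but not in space (Scholtes, 1992; Grzybowski, 1994). The counterpart of (1) is a *reduced* pair. Bauer (1996) characterized reduced pairs of planar sets and of polytopes. For further results see Grzybowski and Urbański (2020), and for piecewise linear functions on a fixed polyhedral complex see Brandenburg et al. (2025). We know of no earlier characterization of (1) for general smooth or semialgebraic functions of several variables.

### 2.3. RELATED TOOLS

Graphs of functions with nowhere indefinite Hessian are hypersurfaces of nonnegative sectional curvature. Complete hypersurfaces of this kind were classified by Hartman and Nirenberg (1959) and Sacksteder (1960). For sufficiently smooth $f$, their results can replace our derivation of Theorem 8 from Theorem 7. Our argument needs only two continuous derivatives.

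Lemma 3 is a variant of the gluing arguments that go back to Hartman (1959). Theorem 9 uses the extremal-function method of Burkholder (1984), which Kalton et al. (2008) applied to d.c. quadratic forms. Section 6 uses small, fast oscillations in the manner of Nash (1954).

## 3. Equivalent forms of global minimality, and localization

Second differences are denoted by

$$\delta p(\mathbf x,\mathbf v)=\tfrac12\,[p(\mathbf x+\mathbf v)+p(\mathbf x-\mathbf v)]-p(\mathbf x).$$

Recall that a continuous function $g$ is convex if and only if its distributional Hessian $\nabla^2g$ is a positive-semidefinite (psd) matrix-valued measure. For a decomposition $(g,h)$ of $f$ put

$$W(g,h)=\{p:\ p\preceq g\text{ and }p\preceq h\}.$$

The decompositions of $f$ are precisely the pairs $(g-p,h-p)$ with $p\in W(g,h)$.

PROPOSITION 1. *For a decomposition $(g,h)$ of $f$, the following are equivalent:*

*(a) $(g,h)$ is globally minimal;*

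*(b) every $p\in W(g,h)$ is concave;*

*(c) $g_X-h\le g'_X-h'$ on $X$, for every simplex $X\subset\Omega$ and every decomposition $(g',h')$;*

*(d) there is a constant $\kappa>1$ with $g\preceq\kappa g'$ and $h\preceq\kappa h'$ for every decomposition $(g',h')$;*

*(e) up to affine terms, $(g,h)$ is the only undominated decomposition.*

*Proof.* Statement (b) rephrases (a), and (a) clearly implies (c), (d) and (e). Every segment in $\Omega$ is an edge of a simplex in $\Omega$. On that edge, (c) says that $g'-g$ lies below its chord. Hence (c) implies (a).

Assume (d) and let $p\in W(g,h)$. Applying (d) to $(g-p,h-p)$ gives $\frac{\kappa}{\kappa-1}p\in W(g,h)$. By iteration, $g/t-p$ is convex for arbitrarily large $t$, so $p$ is concave.

For (e) $\Rightarrow$ (a), it suffices to find an undominated decomposition below any given $(g',h')$. Fix a point $\mathbf x_0$ where $g'$ is differentiable. Consider the convex $p\in W(g',h')$ with $p\ge0=p(\mathbf x_0)$. Being convex summands of $g'$, they are differentiable at $\mathbf x_0$, with zero gradient. Among them, $p_1\preceq p_2$ therefore implies $p_1\le p_2$, and all are bounded by $g'$ minus its tangent at $\mathbf x_0$. So every chain converges pointwise to an upper bound. Zorn's lemma gives a maximal $p$, and $(g'-p,h'-p)$ is undominated. □

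By (d), the results below also characterize the existence of a decomposition which is minimal up to a constant factor.

LEMMA 2. *If the measures $\nabla^2g$ and $\nabla^2h$ are mutually singular, then $(g,h)$ is globally minimal.*

*Proof.* For $p\in W(g,h)$, both measures bound $\nabla^2p$ from above. One of them vanishes on some Borel set, and the other on its complement. Hence $-\nabla^2p$ is psd. □

LEMMA 3. *Let $f$ be d.c. on $\Omega$, and let $(g',h')$ be a decomposition of $f$ on an open ellipsoid $U\subseteq\Omega$. For every compact $S\subset U$, some decomposition on $\Omega$ agrees with $(g',h')$ on $S$. In particular, a globally minimal decomposition on $\Omega$ is also globally minimal on $U$.*

*Proof.* We may take $U$ to be the unit ball and $S=\{\|\mathbf x\|\le r\}$ with $r<1$. Choose a smooth $\chi$ with values in $[0,1]$ and compact support in $U$, such that $\chi=1$ near $S$. Let $(g,h)$ be a decomposition on $\Omega$. The function $p=g-g'=h-h'$ is locally Lipschitz on $U$, and

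$$\nabla^2(g-\chi p)=(1-\chi)\nabla^2g+\chi\nabla^2g'-\left[\nabla\chi\nabla p^\top+\nabla p\nabla\chi^\top+p\nabla^2\chi\right]. \tag{2}$$

The bracket is bounded and supported outside $S$. There the convex function $\psi(\mathbf x)=(\|\mathbf x\|^2-r^2)_+$ has Hessian $2I_n$. Thus $g-\chi p+\kappa\psi$ is convex for large $\kappa$, and so is $h-\chi p+\kappa\psi$. This pair agrees with $(g',h')$ on $S$.

If $(g,h)$ is globally minimal, it follows that $g'-g$ is convex on every such $S$, hence on $U$. □

## 4. Twice continuously differentiable functions

### 4.1. THE OBSTRUCTION AT AN INDEFINITE POINT

One indefinite point defeats even a countable stock of decompositions.

PROPOSITION 4. *Let $f$ be d.c. on $\Omega$ and $C^2$ near a point where its Hessian is indefinite. Given countably many decompositions $(g_i,h_i)$, there are a segment and a decomposition $(g',h')$ such that $g'$ is affine on the segment while no $g_i$ is. In particular, $f$ has no globally minimal decomposition.*

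*Proof.* By Alexandrov's theorem, convex functions have second-order expansions almost everywhere. So there is a point $\mathbf x$ near the given one where $A=\nabla^2f(\mathbf x)$ is indefinite and every $g_i$ has such an expansion, with matrix $B_i$. Both $B_i$ and $B_i-A$ are psd, whence $B_i\ne O$.

Countably many proper subspaces cannot cover an open cone. Hence there is a unit vector $\mathbf v$ with $\mathbf v^\top A\mathbf v<0$ and $\mathbf v^\top B_i\mathbf v>0$ for all $i$. No $g_i$ is affine on any segment with midpoint $\mathbf x$ and direction $\mathbf v$.

For large $\kappa$, the matrix $\kappa(I_n-\mathbf v\mathbf v^\top)-A$ is positive-definite. So with $q(\mathbf y)=\frac\kappa2[\|\mathbf y\|^2-(\mathbf v^\top\mathbf y)^2]$, the pair $(q,q-f)$ is a decomposition near $\mathbf x$, and $q$ is constant in direction $\mathbf v$. Now apply Lemma 3. □

### 4.2. INTEGRATING THE POSITIVE PART OF THE HESSIAN

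For the converse we must integrate the positive part of a nowhere indefinite Hessian. If $f\in C^3$, this part is locally Lipschitz, and the integrability conditions can be checked almost everywhere. For $f\in C^2$ they cannot. Nor can we rely on regular level curves of the partial derivatives, since Sard's theorem fails for $C^1$ functions of two variables (Whitney, 1935). We count sign changes instead.

The next two lemmas concern a $C^2$ function $f(x,y)$ on an open subset of the plane with $\det\nabla^2f\ge0$. We put $u=f_x$. Note that $u_x=0$ forces $u_y=0$.

LEMMA 5. *Let $[a,b]\times[c,d]$ lie in the domain of $f$, and let $t\in\mathbb R$ be such that $u\ne t$ on both vertical sides. Then the number $N(y)\le\infty$ of sign changes of $u(\cdot,y)-t$ on $[a,b]$ is the same for all $y\in(c,d)$.*

*Proof.* For every smooth $\Phi$ we have, in the sense of distributions,

$$\partial_y^2\,\Phi(u)-\partial_x\big(\Phi'(u)f_{yy}\big)=-\Phi''(u)\det\nabla^2f. \tag{3}$$

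For smooth $f$ this is a direct calculation, and for $f\in C^2$ it follows by mollification.

Fix $c<y_1<y_2<d$ and a point $\mathbf z$ at height $y_1$ with $u(\mathbf z)>t$. Let $C$ be the component of $\mathbf z$ in $\{u>t\}\cap([a,b]\times[y_1,d])$. It is relatively open and path-connected. We claim that $C$ reaches height $y_2$.

If $C$ meets a vertical side, it contains that side from $y_1$ to $d$, and the claim holds. Otherwise choose $t<t'<u(\mathbf z)$ and a smooth convex $\Phi\ge0$ which vanishes exactly on $(-\infty,t']$. The set $C\cap\{u\ge t'\}$ is compact and misses the vertical sides. All terms of (3) vanish near the relative boundary of $C$, where $u=t$. So (3) remains valid when $\Phi(u)$, $\Phi'(u)$ and $\Phi''(u)$ are multiplied by the indicator function $1_C$. Integrating over $x$ shows that the continuous function

$$F(y)=\int_a^b 1_C(x,y)\,\Phi(u(x,y))\,dx$$

is concave on $[y_1,d]$. Since $F(y_1)>0$ and $F(d)\ge0$, we get $F(y_2)>0$. This proves the claim. Replacing $f$ by $-f$ gives the same result when $u(\mathbf z)<t$.

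Now take finitely many points at height $y_1$, ordered from left to right, at which $u-t$ alternates in sign. Each is joined to height $y_2$ by a path in $[a,b]\times[y_1,y_2]$ along which the sign is constant. Consecutive paths are disjoint, so by the Jordan curve theorem their endpoints occur in the same order. Hence $N(y_2)\ge N(y_1)$. Reflection in $y$ gives the reverse inequality. □

LEMMA 6. *In the sense of distributions, $\partial_y|f_{xx}|=\partial_x\big(\operatorname{sign}(f_{xx})\,f_{xy}\big)$.*

*Proof.* The form $\omega=\operatorname{sign}(u_x)\,du$ is continuous, because $du$ vanishes where $u_x$ does. It suffices to show that $\omega$ integrates to zero around every rectangle $R=[a,b]\times[c,d]$ in the domain. Let $u_\tau$ be the counterclockwise derivative along $\partial R$. The one-dimensional area formula gives

$$\oint_{\partial R}\omega=\int_{\mathbb R}\ \sum_{\mathbf z\in\partial R,\ u(\mathbf z)=t}\operatorname{sign}\big(u_x(\mathbf z)\,u_\tau(\mathbf z)\big)\,dt. \tag{4}$$

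By Sard's theorem in one variable, almost every $t$ is a regular value of $u$ on each side and is not attained at a corner. Fix such a $t$. The sum in (4) is then finite. At each of its points $u_\tau\ne0$, and therefore $u_x\ne0$.

Let $N(y)$ count the sign changes of $u(\cdot,y)-t$ on $[a,b]$. The bottom side contributes $N(c)$ to the sum, and the top side contributes $-N(d)$. Near a point of the sum on a vertical side, $\{u=t\}$ is a graph $x=\xi(y)$ with $\xi'=-u_y/u_x\ne0$. The point contributes $+1$ if this graph enters $R$ as $y$ increases, and $-1$ if it leaves.

Near a height at which neither vertical side carries such a point, $N$ is constant by Lemma 5, applied to a thin rectangle. At each of the finitely many other heights, cut off from $[a,b]$ a short interval at the affected end or ends, on which $u_x\ne0$. At the cut we have $u\ne t$, so Lemma 5 applies to the remaining interval. On a short interval, the number of sign changes rises or falls by one according as the graph enters or leaves.

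Thus the vertical sides contribute $N(d)-N(c)$ in total, and the sum in (4) is zero. □

THEOREM 7. *A function $f\in C^2(\Omega)$ has a globally minimal decomposition $(g,h)$ if and only if $\nabla^2f(\mathbf x)$ is indefinite for no $\mathbf x\in\Omega$. In this case $g$ and $h$ are $C^2$, and at every point at least one of their Hessians vanishes.*

*Proof.* Necessity is Proposition 4. For sufficiency, consider the continuous psd matrix field

$$M=\operatorname{sign}(\operatorname{tr}\nabla^2f)\,\nabla^2f.$$

By semidefiniteness, $\mathbf v^\top M\mathbf v=|f_{\mathbf{vv}}|$ and $\mathbf v^\top M\mathbf w=\operatorname{sign}(f_{\mathbf{vv}})f_{\mathbf{vw}}$, where subscripts denote directional derivatives.

Define the distribution $T(\mathbf u,\mathbf v,\mathbf w)=\partial_{\mathbf w}(\mathbf u^\top M\mathbf v)$. It is trilinear, and symmetric in its first two arguments. Apply Lemma 6 on every plane parallel to two independent vectors $\mathbf v,\mathbf w$. By Fubini's theorem,

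$$T(\mathbf v,\mathbf v,\mathbf w)=T(\mathbf v,\mathbf w,\mathbf v),$$

and this is trivial for dependent vectors. Polarization in $\mathbf v$ yields $2T(\mathbf u,\mathbf v,\mathbf w)=T(\mathbf u,\mathbf w,\mathbf v)+T(\mathbf v,\mathbf w,\mathbf u)$, that is,

$$3T(\mathbf u,\mathbf v,\mathbf w)=T(\mathbf u,\mathbf v,\mathbf w)+T(\mathbf u,\mathbf w,\mathbf v)+T(\mathbf v,\mathbf w,\mathbf u).$$

The right-hand side is symmetric in all three arguments, so $\partial_kM_{ij}=\partial_jM_{ik}$. Two applications of the Poincaré lemma on the convex set $\Omega$ give $m\in C^2(\Omega)$ with $\nabla^2m=M$.

Put $g=\frac12(m+f)$ and $h=\frac12(m-f)$. At each point one of their Hessians equals $M$ and the other vanishes. So both functions are convex, and Lemma 2 applies. □

*Example 1.* The function $f=x_1^3(1+x_2^2)$, known from Sacksteder (1960), satisfies $\det\nabla^2f=12x_1^4(1-2x_2^2)$. It has a globally minimal decomposition on the strip $|x_2|<1/\sqrt2$, with $g=(x_1)_+^3(1+x_2^2)$, but on no wider strip.

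### 4.3. FUNCTIONS ON THE WHOLE SPACE

THEOREM 8. *A function $f\in C^2(\mathbb R^n)$ has a globally minimal decomposition if and only if it is convex, or concave, or of the form*

$$f(\mathbf x)=\varphi(\mathbf a^\top\mathbf x)+\mathbf b^\top\mathbf x \tag{5}$$

*with $\mathbf a,\mathbf b\in\mathbb R^n$ and $\varphi\in C^2(\mathbb R)$.*

*Proof.* In all three cases the Hessian is nowhere indefinite. Conversely, let $(g,h)$ be as in Theorem 7, and suppose that neither function is affine.

Choose $\mathbf z$ with $\nabla^2h(\mathbf z)\ne O$. Near $\mathbf z$, the function $g$ equals an affine function $\ell$. Thus $g\ge\ell$, and $K=\{g=\ell\}$ is a proper closed convex set with $\mathbf z$ in its interior. Moreover, $\nabla^2h=O$ on $\partial K$. Otherwise $g$ would be affine, and hence equal to $\ell$, near a boundary point of $K$.

Suppose that $K$ contains no hyperplane, so that it is neither a slab nor a half-space. Then $\partial K$ is connected (Busemann, 1958, Chapter I) and $K=\operatorname{conv}\partial K$ (Rockafellar, 1970, Theorem 18.4). Since $\partial K$ is locally a Lipschitz graph, any two of its points are joined by a Lipschitz path within it. Integration along such paths shows that $\nabla h$ is constant on $\partial K$, and that $h$ agrees there with one of its affine tangents $\ell'$. By convexity $h=\ell'$ on $K$, contradicting the choice of $\mathbf z$.

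So the convex function $g-\ell$ vanishes on a hyperplane, and is therefore constant on every parallel hyperplane. Hence $g$ has the form (5), and by symmetry so has $h$. The nonempty sets $\{\nabla^2g\ne O\}$ and $\{\nabla^2h\ne O\}$ are then unions of hyperplanes. As the two sets are disjoint, all these hyperplanes are parallel, and (5) follows for $f$. □

*Remark 1.* By Theorem 7, the objective of a standard quadratic problem has a globally minimal decomposition on the relative interior of the standard simplex exactly when it is convex or concave there. For quartic polynomials on the whole space, deciding existence is NP-hard. Indeed, $q(\mathbf x)+x_{n+1}^2$ has such a decomposition if and only if $q$ is convex, and testing convexity of quartics is NP-hard (Ahmadi et al., 2013).

## 5. Nonsmooth functions

### 5.1. A CRITERION FOR ALL D.C. FUNCTIONS

If $[\mathbf x-\mathbf v,\mathbf x+\mathbf v]$ is an edge of $X$, then $g_X-h$ exceeds $f$ at its midpoint by $\delta g(\mathbf x,\mathbf v)$. We now express the infimum of this error over all decompositions in terms of $f$ alone.

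Fix such a segment and an open ellipsoid $U$ containing it, with $\overline U\subset\Omega$. A *splitting tree* $\mathcal T$ is a finite binary tree whose nodes carry points of $U$, each inner node $\mathbf z$ having two children $\mathbf z\pm\mathbf d_{\mathbf z}$. A node at depth $k$ has weight $w_{\mathbf z}=2^{-k}$. Put

$$e(\mathcal T)=\sum_{\text{leaves }\mathbf z}w_{\mathbf z}\operatorname{dist}\big(\mathbf z,\{\mathbf x-\mathbf v,\mathbf x+\mathbf v\}\big),$$

$$V_f(\mathbf x,\mathbf v)=\lim_{\varepsilon\searrow0}\ \sup\Big\{\sum_{\text{inner }\mathbf z}w_{\mathbf z}\,[\delta f(\mathbf z,\mathbf d_{\mathbf z})]_+\ :\ \mathcal T\text{ has root }\mathbf x,\ e(\mathcal T)\le\varepsilon\Big\}.$$

THEOREM 9. *For every d.c. function $f$ on $\Omega$,*

$$V_f(\mathbf x,\mathbf v)=\inf\{\delta g(\mathbf x,\mathbf v):\ (g,h)\text{ is a decomposition of }f\}. \tag{6}$$

*In particular, $V_f$ does not depend on $U$. The function $f$ has a globally minimal decomposition if and only if $V_f=\delta G$ for some continuous $G:\Omega\to\mathbb R$, and then $(G,G-f)$ is that decomposition.*

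*Proof.* Fix a decomposition $(g,h)$ and define

$$c(\mathcal T)=\sum_{\text{inner }\mathbf z}w_{\mathbf z}\min\{\delta g(\mathbf z,\mathbf d_{\mathbf z}),\ \delta h(\mathbf z,\mathbf d_{\mathbf z})\}\ge0.$$

For a tree with root $\mathbf x$, telescoping gives

$$\sum_{\text{inner}}w_{\mathbf z}\,\delta g(\mathbf z,\mathbf d_{\mathbf z})=\sum_{\text{leaves}}w_{\mathbf z}\,g(\mathbf z)-g(\mathbf x)=\delta g(\mathbf x,\mathbf v)+O(e(\mathcal T)).$$

For the last step, subtract from $g$ an affine function which agrees with it at $\mathbf x\pm\mathbf v$, and use that $g$ is Lipschitz on $U$. Since $[\delta f]_+=\delta g-\min\{\delta g,\delta h\}$, we obtain

$$V_f(\mathbf x,\mathbf v)=\delta g(\mathbf x,\mathbf v)-c_0,\qquad c_0=\lim_{\varepsilon\searrow0}\inf\{c(\mathcal T):\ \text{root }\mathbf x,\ e(\mathcal T)\le\varepsilon\}\ge0.$$

This proves "$\le$" in (6).

For the converse, let $\kappa>0$ and define on $U$

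$$q(\mathbf y)=\inf\{c(\mathcal T)+\kappa\,e(\mathcal T):\ \mathcal T\text{ has root }\mathbf y\}.$$

Trees with one node show that $q$ is bounded and that $q(\mathbf x\pm\mathbf v)=0$. Joining two trees under a new root gives $\delta q+\min\{\delta g,\delta h\}\ge0$. So $g+q$ and $h+q$ are bounded and midpoint convex on $U$, hence convex.

By Lemma 3, some decomposition $(g',h')$ on $\Omega$ agrees with this pair on the segment. It satisfies $\delta g'(\mathbf x,\mathbf v)=\delta g(\mathbf x,\mathbf v)-q(\mathbf x)$. Trees with $e(\mathcal T)>\varepsilon$ cost at least $\kappa\varepsilon$, so $\liminf_{\kappa\to\infty}q(\mathbf x)\ge c_0$. This proves (6).

If $(g,h)$ is globally minimal, then $V_f=\delta g$ by (6). If $V_f=\delta G$, then (6) gives $\max\{0,\delta f\}\le\delta G\le\delta g$ for every decomposition. Hence $G$, $G-f$ and $g-G$ are all convex. □

### 5.2. SEMIALGEBRAIC FUNCTIONS

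For semialgebraic functions, which include the piecewise linear and piecewise quadratic ones with finitely many polyhedral pieces, Lemma 2 has a converse. Write $\nabla^2f=H\,|\nabla^2f|$, where $|\nabla^2f|$ is the total variation measure. Let $\mu=H_+|\nabla^2f|$, where $H_+$ is the spectral positive part of $H$.

THEOREM 10. *Let $f:\Omega\to\mathbb R$ be d.c. and semialgebraic. A decomposition $(g,h)$ is globally minimal if and only if $\nabla^2g$ and $\nabla^2h$ are mutually singular, and then $g$ and $h$ are semialgebraic. Such a decomposition exists if and only if*

*(a) $H$ is positive- or negative-semidefinite at $|\nabla^2f|$-almost every point; and*

*(b) $\partial_k\mu_{ij}=\partial_j\mu_{ik}$ in the sense of distributions, for all $i,j,k$.*

*Proof.* By the Poincaré lemma, (a) and (b) together say that $f$ has a decomposition with mutually singular Hessians, namely the one with $\nabla^2g=\mu$. In view of Lemma 2, it remains to examine a globally minimal $(g,h)$.

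The function $f$ is $C^2$ outside a relatively closed semialgebraic set $Z$ of dimension less than $n$. By Lemma 3 and Theorem 7, $g$ and $h$ are $C^2$ on $\Omega\setminus Z$, and at each point there one of their Hessians vanishes.

Within $\Omega\setminus Z$, consider the sets $\{\operatorname{tr}\nabla^2f>0\}$, $\{\operatorname{tr}\nabla^2f<0\}$ and the interior of $\{\operatorname{tr}\nabla^2f=0\}$. They are open and semialgebraic, and their union is dense. On each of their finitely many components, $g$ or $h$ is affine. By continuity, $g$ and $h$ are semialgebraic on $\Omega$.

To treat $Z$, we use two standard properties of the Hessian measure of a convex function (Ambrosio et al., 2000, Section 3.7). It vanishes on sets of zero Hausdorff measure $\mathcal H^{n-1}$. On a smooth hypersurface with unit normal $\boldsymbol\nu$, it equals $j_g\,\boldsymbol\nu\boldsymbol\nu^\top\mathcal H^{n-1}$, where $j_g\ge0$ is the jump of the normal derivative.

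The jumps $j_g$ and $j_h$ are semialgebraic. Hence, outside a subset of dimension at most $n-2$, the set $Z$ is a $C^2$ hypersurface on which both jumps are continuous. Suppose both are positive at one of these points. In a small ball around it, write $Z=\{\zeta=0\}$ with $\zeta\in C^2$ and $\nabla\zeta\ne\mathbf o$, and put $p=\varepsilon|\zeta|-\|\mathbf x\|^2$.

On $Z$, the Hessian of $p$ is $2\varepsilon\|\nabla\zeta\|\,\boldsymbol\nu\boldsymbol\nu^\top\mathcal H^{n-1}$. Off $Z$, it is negative-definite for small $\varepsilon$. So $p\in W(g,h)$ on the ball for small $\varepsilon>0$. But $p$ has a convex kink and is not concave. This contradicts Lemma 3 and Proposition 1. Thus the two measures are mutually singular on $Z$ as well. □

*Example 2.* For $C^2$ functions, Theorem 7 shows that (a) implies (b). This fails for $f=\max\{0,\min\{x_1,x_2\}\}$. Here $H$ has rank one almost everywhere, so (a) holds. However, $\mu_{12}=0$, while $\mu_{11}$ is length measure on the ray $\{x_1=0,\ x_2>0\}$. Hence $\partial_2\mu_{11}\ne\partial_1\mu_{12}$, and $f$ has no globally minimal decomposition.

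### 5.3. REDUCED PAIRS OF CONVEX SETS

Pairs $(K,L)$ and $(K',L')$ of nonempty compact convex sets are *equivalent* if $K+L'=K'+L$. The pair $(K,L)$ is *reduced* if every equivalent pair has the form $(K+M,L+M)$ with $M$ compact and convex. Let $s_K$ denote the support function of $K$.

THEOREM 11. *Let $n\ge2$. The pair $(K,L)$ is reduced if and only if $(s_K,s_L)$ is globally minimal on $\mathbb R^n$. If $K$ and $L$ are semialgebraic, this holds if and only if $\nabla^2s_K$ and $\nabla^2s_L$ are mutually singular.*

*Proof.* Being reduced means that every positively homogeneous member of $W(s_K,s_L)$ is concave. So, given a nonconcave $p\in W(s_K,s_L)$, we have to produce a homogeneous one.

By continuity, $p$ fails to be concave on a segment with linearly independent endpoints. This segment lies in a hyperplane $E=\{\mathbf a^\top\mathbf x=1\}$. For large $r$ it lies in the set $S=\{\mathbf x\in E:\|\mathbf x\|\le r\}$. The sublinear function $\psi(\mathbf x)=(\|\mathbf x\|-r\,\mathbf a^\top\mathbf x)_+$ vanishes on $S$, and its restriction to $E\setminus S$ has positive-definite Hessian.

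Take a smooth compactly supported $\chi:E\to[0,1]$ which equals one near $S$. Extend $\chi p$ homogeneously from $E$ to a function $P$, with $P=0$ where $\mathbf a^\top\mathbf x\le0$. By (2), the function $s_K-P+\kappa\psi$ is convex on $E$ for large $\kappa$. By homogeneity it is convex on $\{\mathbf a^\top\mathbf x>0\}$. Near every other nonzero point it equals $s_K+\kappa\psi$. It is therefore convex on all segments avoiding the origin, and by continuity on $\mathbb R^n$.

The same holds for $L$, so $P-\kappa\psi$ is the required function. The last assertion follows from Theorem 10. □

For a polytope $K$, the measure $\nabla^2s_K$ is carried by the normal cones of the edges. Theorem 11 then becomes Bauer's criterion: no direction exposes an edge of $K$ and a parallel edge of $L$. For arbitrary $K$ and $L$, Theorems 9 and 11 give the criterion $V_{s_K-s_L}=\delta s_K$.

## 6. Functions with Lipschitz gradient

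We now show that the conditions in Theorems 7 and 10 are not necessary in the class $C^{1,1}$. The idea is to separate the curvatures of $g$ and $h$ along a dense family of segments.

Fix $R>0$. Call a pair of $C^\infty$ functions $(g,h)$ on $\mathbb R^n$ *admissible* if both Hessians are positive-definite and $\operatorname{tr}\nabla^2(g+h)<R$ everywhere.

LEMMA 12. *Let $(g,h)$ be admissible, let $L$ be a compact segment with unit direction $\mathbf v$, and let $\varepsilon>0$. There is an admissible pair $(\tilde g,\tilde h)$ with*

$$\int_L\min\{\tilde g_{\mathbf{vv}},\tilde h_{\mathbf{vv}}\}<\varepsilon.$$

*It can be chosen arbitrarily close to $(g,h)$ in the $C^1$ norm, and equal to $(g,h)$ outside any prescribed neighbourhood of $L$.*

*Proof.* Let $L$ lie on the $x_1$-axis. Fix $\gamma\in(0,R)$ with

$$\operatorname{tr}\nabla^2(g+h)<R-\gamma\quad\text{on }L, \tag{7}$$

and put $\eta=\gamma/(2R^2)$. We describe a step which preserves both admissibility and (7), so that it can be repeated with the same $\eta$.

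Regard $B=\nabla^2g(x_1\mathbf e_1)$ and $C=\nabla^2h(x_1\mathbf e_1)$ as functions of $x_1$. Put $\mathbf b=B\mathbf e_1/\sqrt{B_{11}}$ and $\mathbf c=C\mathbf e_1/\sqrt{C_{11}}$. The matrices $B-\mathbf b\mathbf b^\top$ and $C-\mathbf c\mathbf c^\top$ are psd, so $\|\mathbf b\|^2+\|\mathbf c\|^2<R$. Define

$$\varphi=x_1+\sum_{j\ge2}\frac{B_{1j}}{B_{11}}x_j,\quad \psi=x_1+\sum_{j\ge2}\frac{C_{1j}}{C_{11}}x_j,\quad \alpha=\eta\|\mathbf c\|^2B_{11},\quad \beta=\eta\|\mathbf b\|^2C_{11},$$

and let $P=\alpha\nabla\varphi\nabla\varphi^\top$ and $Q=\beta\nabla\psi\nabla\psi^\top$. On $L$ we have

$$P=\eta\|\mathbf c\|^2\,\mathbf b\mathbf b^\top,\qquad Q=\eta\|\mathbf b\|^2\,\mathbf c\mathbf c^\top,\qquad \operatorname{tr}P=\operatorname{tr}Q\le\gamma/8. \tag{8}$$

Since $\eta R<\frac12$, there is a compact neighbourhood of $L$, as small as we like, on which $\nabla^2g\pm P$ and $\nabla^2h\pm Q$ are positive-definite and

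$$\operatorname{tr}[\nabla^2(g+h)+P+Q]<R.$$

Take a smooth cutoff $0\le\chi\le1$ supported there, with $\chi=1$ on $L$, and set

$$\hat g=g-\lambda^{-2}\chi\alpha\sin(\lambda\varphi),\qquad \hat h=h+\lambda^{-2}\chi\beta\sin(\lambda\psi).$$

As $\lambda\to\infty$, the changes are $O(1/\lambda)$ in the $C^1$ norm, and uniformly

$$\nabla^2\hat g=\nabla^2g+\chi\sin(\lambda\varphi)P+O(1/\lambda),\qquad \nabla^2\hat h=\nabla^2h-\chi\sin(\lambda\psi)Q+O(1/\lambda).$$

So $(\hat g,\hat h)$ is admissible for large $\lambda$. On $L$ the two phases coincide, and by (8) the traces of the oscillating terms cancel. Hence (7) is preserved for large $\lambda$.

On $L$ we also have $\hat g_{\mathbf{vv}}=B_{11}(1+\eta\|\mathbf c\|^2\sin\lambda x_1)+O(1/\lambda)$ and $\|\mathbf c\|^2\ge C_{11}$. The Riemann–Lebesgue lemma gives

$$\lim_{\lambda\to\infty}\int_L\hat g_{\mathbf{vv}}^2\ \ge\ \int_Lg_{\mathbf{vv}}^2+\frac{\eta^2}{2}\int_L(g_{\mathbf{vv}}h_{\mathbf{vv}})^2.$$

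As long as the last integral exceeds a given $\theta>0$, a step can thus raise $\int_Lg_{\mathbf{vv}}^2$ by at least $\eta^2\theta/4$. This quantity never exceeds $R^2|L|$, where $|L|$ is the length of $L$. After finitely many steps, therefore,

$$\int_L\min\{g_{\mathbf{vv}},h_{\mathbf{vv}}\}^4\le\int_L(g_{\mathbf{vv}}h_{\mathbf{vv}})^2\le\theta.$$

For small $\theta$, Hölder's inequality gives the assertion. The total $C^1$ change is as small as desired if the successive values of $\lambda$ are large enough. □

THEOREM 13. *Let $(g_0,h_0)$ be admissible and $\varepsilon>0$. There are convex functions $g,h$ on $\mathbb R^n$ with $R$-Lipschitz gradients such that*

*(a) $(g,h)$ is within $\varepsilon$ of $(g_0,h_0)$ in the $C^1$ norm;*

*(b) $(g,h)=(g_0,h_0)$ outside a set of Lebesgue measure less than $\varepsilon$;*

*(c) $(g,h)$ is the globally minimal decomposition of $g-h$.*

*Proof.* Choose segments $L_k=[\mathbf x_k-\mathbf v_k,\mathbf x_k+\mathbf v_k]$, with $\mathbf v_k\neq\mathbf o$, such that the pairs $(\mathbf x_k,\mathbf v_k)$ are dense in $\mathbb R^{2n}$. For a subsegment $I$ of $L_k$, let $g[I]$ be the increment over $I$ of the derivative of $g$ along $L_k$.

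At stage $k$, apply Lemma 12 to $(g_{k-1},h_{k-1})$ and $L_k$. By uniform continuity of the second derivatives on $L_k$, this gives an admissible pair $(g_k,h_k)$ and a finite partition $\mathcal I_k$ of $L_k$ with

$$\sum_{I\in\mathcal I_k}\min\{g_k[I],h_k[I]\}<1/k. \tag{9}$$

For a fixed partition, (9) is an open condition in the $C^1$ norm. Make the change at stage $k$ so small that the conditions from all earlier stages remain valid. Also make its $C^1$ norm and the measure of its support less than $2^{-k}\varepsilon$.

The limit $(g,h)$ is a pair of convex functions with $R$-Lipschitz gradients. It satisfies (a), (b), and every inequality (9) with "$\le$" in place of "$<$".

Let $p\in W(g,h)$. Along $L_k$, the second derivative of $p$ is a measure bounded above by those of $g$ and $h$. By (9), its positive part has mass at most $1/k$. Hence $\delta p(\mathbf x_k,\mathbf v_k)\le\|\mathbf v_k\|/k$. Density and continuity give $\delta p\le0$ everywhere. So $p$ is concave, and Proposition 1 yields (c). □

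*Remark 2.* Write any symmetric matrix as $A=B-C$ with $B$ and $C$ positive-definite. Apply Theorem 13 to $\mathbf x^\top B\mathbf x$ and $\mathbf x^\top C\mathbf x$, with $R>2\operatorname{tr}(B+C)$. The resulting $f=g-h$ equals $\mathbf x^\top A\mathbf x$, and has Hessian $2A$, outside a set of measure less than $\varepsilon$. Yet it has a globally minimal decomposition, even if $A$ is the indefinite matrix of Bomze's example. Outside the same small set both parts have positive-definite Hessians, so the converse of Lemma 2 fails as well.

## 7. Conclusion

For $C^2$ objectives, one decomposition is best on all simplices exactly when the Hessian is nowhere indefinite. On the whole space, this confines such objectives to the convex, the concave and the essentially univariate ones. Allowing a constant factor does not enlarge the class. Thus the obstruction in Bomze's quadratic example is the only one for smooth functions, and where it occurs, the best overestimators require decompositions that depend on the simplex.

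For semialgebraic d.c. functions, one further integrability condition decides the question. For general d.c. functions our criterion is variational and does not give a finite test. Theorem 13 shows that the simpler conditions cease to be necessary already for functions with Lipschitz gradient.
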